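\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Staircase Law at Fixed Sparsity for the Conditioning of Nonnegative Recovery via Symmetric Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse nonnegative signals are usually recovered by linear programming, and the non-convex fraction function has been proposed as a better penalty. In this paper, we compare the condition numbers of the two models when the convex one may use any $m\times n$ matrix with columns in the unit ball and any permutation invariant convex penalty. The signal has $k\leq m/2$ nonzero entries in random positions, and success is required with a fixed probability in $(0,1)$. Firstly, for fixed $m$ and $k$, we prove that the best convex condition number is $n^{2/(\lfloor m/k\rfloor-1)+o(1)}$ and that linear programming attains it. Additional measurements therefore do not lower the exponent until $m$ reaches the next multiple of $k$. Secondly, for all $k$, we prove a lower bound of order $(n/k)^{2k/m}/\ln(n/k)$, whose exponent is twice that of the packing bound. Finally, we show that the fraction function, with a large parameter and a Gaussian matrix, has condition number at most $(n/k)^{k/(m-k)}$ up to a logarithmic factor. For fixed $m$ and $k$, every symmetric convex model thus pays essentially the square of this quantity or more.
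\end{abstract}

\section{Introduction}\label{s1}

In imaging, learning and many other areas, one has to find a nonnegative vector with few nonzero entries from a small number of linear measurements. The ideal model is
\begin{equation}
(P_{0}^{\geq})\quad \min_{z}\|z\|_{0}\ \ \text{subject to}\ \ Az=b,\ z\geq0,
\end{equation}
where $A\in\Re^{m\times n}$. Replacing $\|z\|_0$ by $\|z\|_1$ gives the linear program $(P_1^{\geq})$. Cui, Li, Wen and Peng \cite{cui} studied the model $(FP_a^{\geq})$, whose objective is the fraction function penalty
\begin{equation}
P_a(z)=\sum_{i=1}^n\rho_a(z_i),\qquad \rho_a(t)=\frac{a|t|}{1+a|t|}.
\end{equation}
They proved that it solves $(P_0^{\geq})$ for large $a$, and observed that it outperforms $(P_1^{\geq})$ on Gaussian matrices and random signals.

This leaves open whether a better matrix, or a better convex penalty, would remove the advantage. Counting the rows needed to recover all $k$-sparse signals does not settle the question, since $(P_1^{\geq})$ already reaches the minimum $m=2k$ with a Vandermonde matrix \cite{dt}. We compare condition numbers instead. For a penalty $P$ and a signal $x\geq0$, let
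\begin{equation}\label{kappa}
\kappa_P(A,x)=\sup_{\substack{z\geq0,\ z\neq x\\ P(z)\leq P(x)}}\frac{\|z-x\|_2}{\|Az-Ax\|_2}.
\end{equation}
If $\|Ax-b\|_2\leq\varepsilon$, then every minimizer of $P$ on $\{z\geq0:\|Az-b\|_2\leq\varepsilon\}$ is within $2\kappa_P(A,x)\varepsilon$ of $x$. For convex $P$, (\ref{kappa}) is the usual descent cone constant of \cite{crpw}. It accounts for all points that the penalty ranks no worse than $x$, so a particular minimizer may be closer to $x$ than this bound says.

For $P=0$, Zarucha and Jung \cite{zj} showed that this constant is, within a factor of two, the worst noise amplification of nonnegative residual minimization. They also posed the problem of optimizing it over $A$, uniformly in the signal. Morgenshtern and Cand\`es \cite{mc} obtained an amplification quadratic in $n/m$ for low-pass Fourier measurements and well separated supports. The lower bounds that hold for all matrices come from packing arguments. In the closely related language of margins for top-$k$ retrieval, Weller et al.\ \cite{weller} obtained the exponent $k/m$, and Bangachev et al.\ \cite{bbkp} sharpened the prefactor by $\sqrt k$. The latter paper also constructs inverse polynomial margins in dimension of order $k^2$.

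We determine the optimal exponent for random supports. Let $m\geq2k$ and
\begin{equation}\label{defD}
D=\lfloor m/k\rfloor-1.
\end{equation}
For fixed $m$ and $k$, the best value of (\ref{kappa}) over all matrices with columns in the unit ball and all permutation invariant convex penalties is $n^{2/D+o(1)}$ (Theorem \ref{stair}). The fraction function attains $n^{k/(m-k)+o(1)}$ or better (Theorem \ref{frac}). For example, when $k=10$ the convex exponent equals $2$ for every $m$ from $20$ to $29$, while the bound for the fraction function falls from $1$ to $10/19$. For growing $k$ we prove that the convex exponent is at least $2k/m$ and give a nearly matching construction (Theorems \ref{allk} and \ref{allkup}).

The number $D$ has a simple meaning. If the columns lie on a smooth $D$-dimensional manifold, a hyperplane touching it at $k$ points must satisfy $(D+1)k$ conditions. Such counts are familiar from neighborly embeddings of manifolds \cite{kw,lr}. A general matrix has no such structure, and the local dimension of its columns may vary with the scale and with the point. The main work is to show that no matrix can use this freedom to obtain a fractional $D$. The case $k=1$ is the classical covering argument of Dudley \cite{dudley} and of Bronshtein and Ivanov \cite{bi}, which we use as a tool.

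Section \ref{s2} proves the staircase law. Section \ref{s3} treats growing sparsity, and Section \ref{s4} treats the fraction function. Section \ref{s5} concludes and states what remains open.

\section{Conditioning of symmetric convex models for fixed $m$ and $k$}\label{s2}

In this section, we first reduce the problem to counting certificates. We then prove the lower bound, and finally give a matrix that attains it.

\subsection{From condition numbers to certificates}

Throughout, $m\geq2k$, $n\geq3k$ and $L=\ln(n/k)$. A matrix is \emph{normalized} if its columns $A_1,\dots,A_n$ have Euclidean norm at most one. A penalty $P:\Re^n_+\to\Re\cup\{+\infty\}$ is \emph{symmetric} if it is invariant under permutations of the coordinates.

\begin{definition}
Let $x^0\geq0$ have exactly $k$ nonzero entries, let $x$ be a uniformly random permutation of $x^0$, and let $0<p\leq1$. We denote by $\kappa^*$ the infimum of the numbers $\kappa$ such that
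\[
\Pr\{\kappa_P(A,x)\leq\kappa\}\geq p
\]
for some normalized $A\in\Re^{m\times n}$ and some symmetric convex $P$ with $P(x^0)<\infty$.
\end{definition}

Both $A$ and $P$ may depend on $x^0$. In particular, box constraints fitted to known amplitudes are allowed.

\begin{definition}
A set $S$ of $k$ indices is \emph{$\gamma$-separated} if there is a unit vector $u_S$ with $\langle u_S,A_t-A_s\rangle\geq\gamma$ for all $s\in S$ and $t\notin S$.
\end{definition}

\begin{lemma}\label{sep}
Let $A$ be normalized and $P$ be symmetric and convex. If $\kappa_P(A,x)\leq\kappa$, then $\kappa\geq1/\sqrt2$, and the support $S$ of $x$ is $1/(\kappa\sqrt k)$-separated.
\end{lemma}

\begin{proof}
For $s\in S$ and $t\notin S$, the vector $x+x_s(e_t-e_s)$ is a permutation of $x$. Using it in (\ref{kappa}) gives $\kappa\geq1/\sqrt2$. Let $\alpha$ and $\beta$ be probability vectors supported on $S$ and on its complement. Then
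\[
h=\beta-\alpha=\sum_{s,t}\alpha_s\beta_t(e_t-e_s),
\]
so for small $\varepsilon>0$ the vector $x+\varepsilon h$ is a convex combination of permutations of $x$. It is admissible in (\ref{kappa}), and hence $\|Ah\|_2\geq\|\alpha\|_2/\kappa\geq1/(\kappa\sqrt k)$. The convex hulls of the columns inside and outside $S$ are therefore at least this far apart. Take $u_S$ along a shortest segment between them.
\end{proof}

\begin{definition}
A \emph{system of order $r$ and margin $\gamma>0$} consists of disjoint finite sets $X_1,\dots,X_r$ with union $X$, a linear space $V$ of real functions on $X$, a nonempty family $\mathcal G\subseteq X_1\times\dots\times X_r$, and \emph{certificates} $f_S\in V$, $S\in\mathcal G$, such that
\[
f_S=0\ \text{ on }S,\qquad \gamma\leq f_S\leq1\ \text{ on }X\setminus S.
\]
A \emph{$j$-line} of a family is a maximal set of its tuples that agree outside coordinate $j$. The \emph{degree} of the family is
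\[
\deg\mathcal G=|\mathcal G|\Big/\sum_{j=1}^r\#\{j\text{-lines of }\mathcal G\}.
\]
\end{definition}

We will use two facts about degrees.
\begin{itemize}
\item[(a)] A subfamily containing a fraction $\theta$ of the tuples has degree at least $\theta\deg\mathcal G$, because it has no more lines than $\mathcal G$.
\item[(b)] There is a nonempty subfamily in which every line has at least $\deg\mathcal G$ tuples. To find it, repeatedly delete a line with fewer remaining tuples. Each line is deleted at most once, so fewer than $|\mathcal G|$ tuples are removed.
\end{itemize}
Until the end of the proof of Theorem \ref{geom}, $c$ and $C$ denote positive constants that depend only on $m$ and $p$.

\begin{lemma}\label{start}
Let $A$ be normalized, and suppose that a fraction at least $p$ of the $k$-sets are $\gamma$-separated. If $n\geq C$, there is a system of order $k$ and margin $\gamma/4$ with $\dim V\leq m+1$ and $\deg\mathcal G\geq cn$.
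\end{lemma}

\begin{proof}
Call a tuple in $\{1,\dots,n\}^k$ good if its entries are distinct and form a $\gamma$-separated set. For large $n$, a fraction at least $p/2$ of the tuples are good. For a pair of tuples $(S,S')$, consider the $2^k$ mixtures that take each coordinate from either $S$ or $S'$. One application of the Cauchy--Schwarz inequality in each coordinate shows that all mixtures are good for a fraction at least $(p/2)^{2^k}$ of the pairs. For large $n$, at least $cn^{2k}$ of these pairs have $2k$ distinct entries.

Color the indices independently and uniformly with $0,\dots,k$. With probability $(k+1)^{-2k}$, each $s_j$ receives color $j$ and each $s'_j$ receives color $0$. Fix a coloring for which this happens for at least $cn^{2k}$ of our pairs. Let $X_j$, $1\leq j\leq k$, be the class of color $j$, and let $\mathcal G$ consist of the first members $S$ of those pairs. Then $|\mathcal G|\geq cn^k$ and there are at most $kn^{k-1}$ lines, so $\deg\mathcal G\geq cn$.

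Let $V$ be the space of functions $t\mapsto u_0+\langle u,A_t\rangle$ on $X$. Take $S\in\mathcal G$ and $J\subseteq S$. Some good mixture meets $X$ exactly in $J$. Its separating hyperplane gives $\phi_J\in V$ with $\phi_J<0$ on $J$ and $\gamma/2\leq\phi_J\leq2$ on $X\setminus J$. The restrictions of these $2^k$ functions to $S$ lie one in each open orthant of $\Re^k$, so their convex hull contains the origin. Half of the corresponding convex combination is the required $f_S$.
\end{proof}

\subsection{A covering lemma}

Put $M=(D+2)k$, so that $m+1\leq M\leq2m$. Let $V$ be a space of functions on a finite set $X$ with $\dim V\leq M$. By John's theorem, $V$ has a Euclidean norm with
\begin{equation}\label{john}
\|v\|_\infty\leq|v|\leq\sqrt M\,\|v\|_\infty .
\end{equation}
For $0<\tau\leq1/4$, define a metric on the nonnegative members of $V$ by
\[
d(g,g')=\max_{t\in X}\left|\ln\frac{g(t)+\tau}{g'(t)+\tau}\right|.
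\]
The next lemma is a version of the packing bound for Macbeath regions \cite{afm}. We prove it in the form we need, using the device of \cite{dudley,bi}.

\begin{lemma}\label{cover}
Let $\mathcal F$ be a finite set of nonnegative unit vectors of $V$, all within distance $\tau$ of a subspace $E$ of dimension at most $D+2$. Then $\mathcal F$ can be divided into at most $C\tau^{-D/2}$ classes of $d$-diameter at most $C$.
\end{lemma}

\begin{proof}
For $g\in\mathcal F$, the functionals $r_t(v)=v(t)/(g(t)+\tau)$, $t\in X$, span the dual of $V$. Choose among them a basis $(r_{t_i})$ with determinant of largest modulus. By Cramer's rule, every $r_t$ is a combination of this basis with coefficients in $[-1,1]$. Put $y_g=\tau\sum_i r_{t_i}$. This functional has norm at most $M$ and satisfies $y_g(g)\leq M\tau$. For $g'\in\mathcal F$ and $t\in X$,
\[
0\leq\frac{g'(t)}{g(t)+\tau}\leq\frac{y_g(g')}{\tau}.
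\]
It thus suffices to find classes within which $y_g(g')\leq C\tau$.

Let $\bar g$ be the projection of $g$ on $E$, so $3/4\leq|\bar g|\leq1$. After dividing $\mathcal F$ into at most $C$ parts, we may assume that $\langle\bar g,e\rangle\geq1/2$ for all $g$ and one unit vector $e\in E$. Let $E_0=E\cap e^\perp$, which has dimension at most $D+1$. The points $q_g=\bar g/\langle\bar g,e\rangle$ lie in $e+E_0$ and have norm at most $2$. Let $\eta_g\in E_0$ represent the restriction of $y_g$ to $E_0$. Since $y_g(q_{g'})\geq y_g(g')-2M\tau$ and $y_g(q_g)\leq4M\tau$, we have
\begin{equation}\label{normal}
\langle\eta_g,q_{g'}-q_g\rangle\geq y_g(g')-6M\tau\geq-6M\tau.
\end{equation}
Hence the functions with $|\eta_g|\leq\tau$ form one acceptable class.

Group the remaining functions by the integer $i\geq1$ for which $2^{i-1}\tau<|\eta_g|\leq2^i\tau$. Only values with $2^i\leq2M/\tau$ occur. Fix a group, and put
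\[
\varepsilon=2^{-i},\qquad \nu_g=\eta_g/|\eta_g|,\qquad z_g=q_g-\nu_g .
\]
Let $Q$ be the convex hull of the points $q_g$. By (\ref{normal}), $\langle\nu_g,q-q_g\rangle\geq-C\varepsilon$ for $q\in Q$, so $1-C\varepsilon\leq\operatorname{dist}(z_g,Q)\leq1$. Thus $z_g$ is within $C\varepsilon$ of the boundary of the unit neighborhood of $Q$ in $e+E_0$. This boundary is the image of a sphere of bounded radius and of dimension at most $D$ under the nearest point map, which is $1$-Lipschitz. The group can therefore be divided into at most $C\varepsilon^{-D/2}$ classes within which $|z_g-z_{g'}|^2\leq C\varepsilon$.

In such a class, the inequality $4\langle v,w\rangle\leq|v+w|^2$ gives
\[
\langle\nu_g,q_{g'}-q_g\rangle+\langle\nu_{g'},q_g-q_{g'}\rangle\leq C\varepsilon .
\]
Both terms are at least $-C\varepsilon$, so each is at most $C\varepsilon$. Multiplying the first by $|\eta_g|$ and using (\ref{normal}), we obtain $y_g(g')\leq C\tau$. The total number of classes is at most $C+C\sum_i2^{iD/2}\leq C\tau^{-D/2}$.
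\end{proof}

\subsection{The lower bound}

The following alternative is the main step. Either one coordinate can be removed together with $D+2$ dimensions of $V$, or we can pass to a finer scale at the cost that a $D$-dimensional surface would require.

\begin{lemma}\label{step}
Consider a system of order $r\leq k$ and margin $\gamma$, with $|\mathcal G|\geq2$ and $\dim V\leq(D+2)r$. For $0<\tau\leq1/4$, there is a system of order $r'\geq1$ and margin $\gamma'$, with $\dim V'\leq(D+2)r'$, for which one of the following holds:
\begin{itemize}
\item[(i)] $r'=r-1$, $\gamma'=\gamma/\sqrt M$ and $\deg\mathcal G'\geq c\tau^{D+2}\deg\mathcal G$;
\item[(ii)] $r'=r$, $\gamma'=\gamma/(7\sqrt M\tau)$ and $\deg\mathcal G'\geq c\tau^{D/2}\deg\mathcal G$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $|\mathcal G|\geq2$, no certificate is zero. Put $g_S=f_S/|f_S|$. By (\ref{john}), $\gamma/\sqrt M\leq g_S\leq1$ outside $S$. Call a line \emph{thin} if its functions $g_S$ are all within $\tau$ of a subspace of dimension at most $D+2$, and \emph{thick} otherwise. Let $\mathcal G_j$ be the set of tuples whose $j$-line is thick, and let $\mathcal G_0$ be the set of tuples all of whose lines are thin. By (a), one of these $r+1$ families has degree at least $\deg\mathcal G/(r+1)$.

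\emph{Case 1: this family is $\mathcal G_j$ with $j\geq1$.} A thick line exists, so $\dim V\geq D+3$ and $r\geq2$. Apply (b) to $\mathcal G_j$, and then delete coordinate $j$ from all tuples. Every line of the resulting family $\mathcal H$ has at least $\deg\mathcal G_j$ tuples, so $\deg\mathcal H\geq c\deg\mathcal G$.

Each $T\in\mathcal H$ comes from a thick $j$-line of $\mathcal G$. On this line we can choose normalized certificates $g_0,\dots,g_{D+2}$, each at distance greater than $\tau$ from the span of its predecessors. Let $U$ be their span. The simplex with vertices $0,g_0,\dots,g_{D+2}$ lies in the unit ball of $U$ and has volume at least $\tau^{D+2}/(D+3)!$.

Let $\Phi:V\to\Re^{D+2}$ be a standard Gaussian linear map. It is almost surely onto, and $U\cap\ker\Phi$ is a uniformly random one-dimensional subspace of $U$. By the volume bound, with probability at least $c\tau^{D+2}$ this subspace contains a convex combination $f'_T$ of $g_0,\dots,g_{D+2}$. Such a combination vanishes on $T$ and lies in $[\gamma/\sqrt M,1]$ on the rest of $X\setminus X_j$.

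Fix a surjective $\Phi$ for which this event holds for a fraction at least $c\tau^{D+2}$ of $\mathcal H$, and let $\mathcal G'$ be the set of these tuples. Let $V'$ be the restriction of $\ker\Phi$ to $X\setminus X_j$. Then $\dim V'\leq(D+2)(r-1)$, and (i) follows from (a).

\emph{Case 2: this family is $\mathcal G_0$.} Choose a maximal subset $\mathcal N$ of $\{g_S:S\in\mathcal G_0\}$ with mutual $d$-distances greater than one. Assign each $S\in\mathcal G_0$ to a member of $\mathcal N$ within distance one of $g_S$. This divides $\mathcal G_0$ into cells.

A $d$-ball of radius $C_1$ about a function $g$ contains a bounded number of members of $\mathcal N$. Indeed, in the norm $\max_t|v(t)|/(g(t)+\tau)$ on $V$, these members have size at most $e^{C_1}$ and mutual distances at least $e^{-C_1}$. Comparing volumes, there are at most $(1+2e^{2C_1})^M$ of them. Together with Lemma \ref{cover}, this shows that each line of $\mathcal G_0$ meets at most $C\tau^{-D/2}$ cells.

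The cells together have $|\mathcal G_0|$ tuples and at most $C\tau^{-D/2}$ times as many lines as $\mathcal G_0$. Hence some cell $\mathcal G'$ has degree at least $c\tau^{D/2}\deg\mathcal G$.

Keep only the points of $X$ that occur in tuples of $\mathcal G'$, and let $V'$ be the restriction of $V$ to them. If $S,S'\in\mathcal G'$ and $t\in S'$, then $g_{S'}(t)=0$ and $d(g_S,g_{S'})\leq2$, so $g_S(t)\leq(e^2-1)\tau<7\tau$. The certificates $g_S/(7\tau)$ give (ii).
\end{proof}

\begin{theorem}\label{geom}
Fix $m\geq2k$ and $0<p\leq1$, and let $D$ be given by (\ref{defD}). If $A\in\Re^{m\times n}$ is normalized and a fraction at least $p$ of the $k$-sets are $\gamma$-separated, then
\[
\gamma\leq n^{-2/D}e^{C\sqrt{\ln n}},
\]
where $C$ depends only on $m$ and $p$.
\end{theorem}

\begin{proof}
Since $\gamma\leq2$, we may assume that $n$ is large. We may also assume that $\gamma\geq n^{-2}$. Put $\tau=e^{-\sqrt{\ln n}}$, so that $7\sqrt M\leq\tau^{-1/2}$. Start from the system of Lemma \ref{start}, and apply Lemma \ref{step} as long as the family has at least two tuples.

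A system with at least two tuples has margin at most one, so every margin that occurs is at most $1/\tau$. Alternative (i) occurs fewer than $k$ times, while (ii) multiplies the margin by at least $\tau^{-1/2}$. The process therefore stops after at most $C\sqrt{\ln n}$ steps, with a single tuple.

Consider the quantity
\[
\Psi=(\text{degree})\cdot(\text{margin})^{D/2}.
\]
Initially $\Psi\geq cn\gamma^{D/2}$, and at the end $\Psi\leq\tau^{-D/2}$. A step of type (i) multiplies $\Psi$ by at least $c\tau^{D+2}$, and a step of type (ii) multiplies it by at least $c$. Hence $n\gamma^{D/2}\leq e^{C\sqrt{\ln n}}$.
\end{proof}

With $p=1$, Theorem \ref{geom} applies to the top-$k$ embeddings of \cite{weller,bbkp}. In fixed dimension $m\geq2k$, it improves the exponent $k/m$ in the upper bound for their margin to $2/D$, which is more than twice as large.

\subsection{A matrix that attains the bound}

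For positive integers $D$, $R$ and $N$, let $F$ be the matrix whose columns are indexed by the points $t$ of a subset of the grid $\{1/N,2/N,\dots,1\}^D$, and whose $(D+1)R$ rows are the functions
\begin{gather*}
t_1^i\quad(1\leq i\leq2R-1),\\
t_jt_1^i\quad(2\leq j\leq D,\ 0\leq i\leq R-1),\\
t_1^{2R}+t_2^2+\dots+t_D^2 .
\end{gather*}
For $0<\delta\leq1/2$, call a set $S$ of columns \emph{$\delta$-regular} if $|S|\leq R$ and the $|S|+1$ numbers $0$ and $s_1$, $s\in S$, are pairwise at least $\delta$ apart.

\begin{lemma}\label{block}
If $S$ is $\delta$-regular and $h\geq0$ outside $S$, then
\[
\|h\|_1\leq\delta^{-CR}N^2\Big(\|Fh\|_2+\max\Big\{0,\sum_th_t\Big\}\Big),
\]
where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
Let $\omega(y)=(y+1)^{R-|S|}\prod_{s\in S}(y-s_1)$. For $j\geq2$, let $\pi_j$ be the polynomial of degree less than $|S|$ with $\pi_j(s_1)=s_j$ for $s\in S$, taking $\pi_j=0$ if $S$ is empty. Put
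\[
f(t)=\omega(t_1)^2+\sum_{j=2}^D\big(t_j-\pi_j(t_1)\big)^2 .
\]
Expanding the squares gives $f(t)=f(0)+\langle u,F_t\rangle$. By Lagrange's formula, $\|u\|_2\leq\delta^{-CR}$ and $0\leq f(0)\leq\delta^{-CR}$.

The function $f$ vanishes on $S$. Let $t\notin S$. If $t_1=s_1$ for some $s\in S$, then $|t_j-s_j|\geq1/N$ for some $j\geq2$. Otherwise $|\omega(t_1)|\geq(\delta/2)^R/N$, because at most one root of $\omega$ is closer to $t_1$ than $\delta/2$. In both cases $f(t)\geq\delta^{CR}N^{-2}$. The identity
\[
\sum_{t\notin S}f(t)h_t=f(0)\sum_th_t+\langle u,Fh\rangle
\]
now gives the stated bound for $\sum_{t\notin S}h_t$.

For $s\in S$, let $\lambda_s$ be the Lagrange polynomial that equals one at $s_1$ and vanishes at $0$ and at the other first coordinates of $S$. It has degree at most $R$ and no constant term, so $\lambda_s(t_1)$ is a combination of rows of $F$ with coefficients of modulus at most $\delta^{-CR}$. The identity
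\[
h_s=\sum_t\lambda_s(t_1)h_t-\sum_{t\notin S}\lambda_s(t_1)h_t
\]
bounds the remaining entries.
\end{proof}

\begin{theorem}\label{stair}
Fix $m\geq2k$ and $0<p<1$, and let $D=\lfloor m/k\rfloor-1$. There is a constant $C=C(m,p)$ such that, for $n\geq C$ and every $x^0\geq0$ with $k$ nonzero entries,
\[
n^{2/D}e^{-C\sqrt{\ln n}}\leq\kappa^*\leq Cn^{2/D}.
\]
The upper bound holds with $P=\|\cdot\|_1$. The lower bound also holds for $p=1$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{sep} and Theorem \ref{geom}.

For the upper bound, take $R=k$, $N=\lceil n^{1/D}\rceil$ and any $n$ grid points. Let $A$ be $F/m$, padded with zero rows. This matrix is normalized. Since $N^D\leq2^Dn$, a slab $|t_1-y|<\delta$ contains at most $2^D(2\delta+1/N)n$ of the points. A random $k$-set thus fails to be $\delta$-regular with probability at most $C(\delta+1/N)$. This is less than $1-p$ for a small constant $\delta$ and large $n$.

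If $z\geq0$ and $\|z\|_1\leq\|x\|_1$, then $h=z-x$ is nonnegative outside the support of $x$ and has nonpositive sum. Lemma \ref{block} completes the proof.
\end{proof}

\section{Conditioning of symmetric convex models for growing $k$}\label{s3}

In this section, we prove bounds whose constants do not depend on $k$. The lower bound packs primal and dual vectors together, as in Minty's parametrization of monotone sets \cite{minty}.

\begin{theorem}\label{allk}
For all $m\geq2k$, $n\geq3k$ and $0<p\leq1$,
\[
\kappa^*\geq\frac{c}{\ln(n/k)}\Big(\frac nk\Big)^{2k/m},
\]
where $c>0$ depends only on $p$.
\end{theorem}

\begin{proof}
Let $\kappa$ be admissible in the definition of $\kappa^*$. By Lemma \ref{sep}, a fraction at least $p$ of the $k$-sets are $1/(\kappa\sqrt k)$-separated. Put $Y_S=\sum_{s\in S}A_s$. For a uniformly random $k$-set, $\mathbb E\|Y_S-\mathbb EY_S\|_2^2\leq k$. By Markov's inequality, a fraction at least $p/2$ of the sets are separated and satisfy $\|Y_S-\mathbb EY_S\|_2^2\leq2k/p$. For these sets, the points
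\[
Z_S=Y_S-\sqrt k\,u_S
\]
lie in a ball of radius $3\sqrt{k/p}$.

Suppose that $|S\setminus S'|=j$. Pairing the elements of $S\setminus S'$ with those of $S'\setminus S$ gives $\langle u_S,Y_{S'}-Y_S\rangle\geq j/(\kappa\sqrt k)$, and the same holds with $S$ and $S'$ exchanged. Therefore
\[
\|Z_S-Z_{S'}\|_2^2\geq4\sqrt k\,\langle Y_S-Y_{S'},u_{S'}-u_S\rangle\geq8j/\kappa .
\]
Cover the ball by at most $(1+\sqrt{18\kappa L/p})^m$ balls of radius $\sqrt{2k/(\kappa L)}$. Two sets whose points lie in the same small ball share at least $k-k/L$ elements. The fraction of $k$-sets sharing that many elements with a given set is at most $2^k(k/n)^{k-k/L}=(2ek/n)^k$. Consequently
\[
p/2\leq(2ek/n)^k\big(1+\sqrt{18\kappa L/p}\,\big)^m .
\]
Since $\kappa\geq1/\sqrt2$, $L\geq1$ and $2k\leq m$, the result follows.
\end{proof}

We next use a standard fact. For $1\leq s\leq n/2$, there is a matrix $G$ with $O(s\ln(en/s))$ rows, $n$ columns and restricted isometry constant of order $2s$ at most $1/2$ \cite[Th.~9.27]{fr}. With an absolute constant $C$, it satisfies
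\begin{align}
\|Gv\|_2&\leq C\big(\|v\|_2+\|v\|_1/\sqrt s\big),\label{rip1}\\
\|h\|_2&\leq C\Big(\|Gh\|_2+\max\Big\{0,\sum_ih_i\Big\}\big/\sqrt s\Big)\label{rip2}
\end{align}
for every $v$ and every $h$ with at most $s$ negative entries. Inequality (\ref{rip1}) is \cite[Prop.~3.5]{nt}. Inequality (\ref{rip2}) follows from \cite[Th.~6.13 and 4.25]{fr}, applied to the positive and negative parts of $h$.

\begin{theorem}\label{allkup}
Fix $0<p<1$. Suppose that $k\to\infty$, $n/k\to\infty$ and $m/k\to K\in(2,\infty)$. Then
\[
\frac2K-o(1)\leq\frac{\ln\kappa^*}{\ln(n/k)}\leq\frac{2}{\lceil K\rceil-2}+o(1).
\]
The upper bound holds with $P=\|\cdot\|_1$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{allk}. In this proof put $D=\lceil K\rceil-2$, and choose $\varepsilon>0$ with $(1+\varepsilon)(D+1)<K$. Set
\begin{gather*}
B=\max\{1,\lfloor k/\ln^2L\rfloor\},\qquad R=\lceil(1+\varepsilon)k/B\rceil,\\
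\delta=L^{-3},\qquad s=\lfloor kL^{-3/2}\rfloor .
\end{gather*}
Divide the indices into $B$ blocks whose sizes differ by at most one. Measure each block by a row of ones and by its own copy of $F$, with $N=\lceil(n/B+1)^{1/D}\rceil$. If $s\geq1$, also measure the whole signal by $G$. The resulting matrix $A$ has at most $(1+\varepsilon)(D+1)k+o(k)\leq m$ rows. Since $R=O(\ln^2L)$, normalizing it costs a factor $e^{o(L)}$.

Take a random support and one of its elements. If $B\geq2$, Chernoff's bound for sampling without replacement shows that the block of this element contains more than $R$ support points with probability $e^{-\Omega(\ln^2L)}$. If $B=1$, this cannot happen. The slab count in the proof of Theorem \ref{stair} shows that the spacing condition fails in this block with probability $O(R^2(\delta+1/N))$. The expected number of support points in blocks that are not $\delta$-regular is thus $O(kL^{-2})$. With probability tending to one, there are at most $s$ of them.

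Assume this event. Let $h$ be nonnegative outside the support, with nonpositive sum. Write $h=h'+h''$, where $h'$ is the part on the regular blocks. If $h^{(b)}$ denotes the part on block $b$, Lemma \ref{block} gives
\[
W:=\Big(\sum_{b\ \mathrm{regular}}\|h^{(b)}\|_1^2\Big)^{1/2}\leq2\delta^{-CR}N^2\|Ah\|_2 .
\]
Moreover, $\|h'\|_2\leq W$ and $\|h'\|_1\leq\sqrt k\,W$. If $s=0$, all blocks are regular and $h''=0$. Otherwise $h''$ has at most $s$ negative entries and its sum is at most $\|h'\|_1$, so (\ref{rip1}) and (\ref{rip2}) yield
\[
\|h''\|_2\leq C\|Ah\|_2+C\sqrt{k/s}\,W .
\]
The factors $\delta^{-CR}$ and $\sqrt{k/s}$ are $e^{o(L)}$, and $N^2=(n/k)^{2/D+o(1)}$. This proves the upper bound.
\end{proof}

The ratio of the two bounds tends to one as $K\to\infty$. Hence the factor $2$ in the exponent of Theorem \ref{allk} cannot be increased.

\section{Conditioning of $(FP_a^{\geq})$}\label{s4}

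In this section, we show that the fraction function is not subject to these lower bounds. We begin with a stable form of the equivalence between $(FP_a^{\geq})$ and $(P_0^{\geq})$ proved in \cite{cui}. Let $x\geq0$ have $k$ nonzero entries, the smallest of which is $\xi$.

\begin{lemma}\label{equiv}
Let $A$ be normalized and $0<\sigma\leq1$. Suppose that $\|A(w-x)\|_2\geq\sigma\|w-x\|_2$ whenever $\|w\|_0\leq k$. Then $\kappa_{P_a}(A,x)\leq3/\sigma$ for every $a\geq2\sqrt k/(\sigma\xi)$.
\end{lemma}

\begin{proof}
Let $z\geq0$ satisfy $P_a(z)\leq P_a(x)$. Write $z=w+v$, where $w$ keeps $k$ largest entries of $z$. Denote the decreasing rearrangements of $x$ and $w$ by $x_{(j)}$ and $w_{(j)}$. Every entry of $v$ is at most $w_{(k)}$, so
\begin{align*}
\frac{a\|v\|_1}{1+aw_{(k)}}&\leq P_a(v)\leq P_a(x)-P_a(w)\\
&=\sum_{j=1}^k\frac{a(x_{(j)}-w_{(j)})}{(1+ax_{(j)})(1+aw_{(j)})}\\
&\leq\frac{a\sqrt k\,\|w-x\|_2}{(1+a\xi)(1+aw_{(k)})}.
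\end{align*}
The last step uses that rearrangement does not increase Euclidean distance. Hence $\|v\|_1\leq\sigma\|w-x\|_2/2$. Since $\|Av\|_2\leq\|v\|_1$, we obtain
\[
\|A(z-x)\|_2\geq\tfrac\sigma2\|w-x\|_2,\quad \|z-x\|_2\leq\tfrac32\|w-x\|_2 ,
\]
and the lemma follows.
\end{proof}

\begin{theorem}\label{frac}
Let $m\geq2k$, $n\geq3k$ and $0<p<1$. Let $G\in\Re^{m\times n}$ have independent standard Gaussian entries, and put $A=G/\max_i\|G_i\|_2$. There is a constant $C=C(p)$ such that, for each fixed $x$ as above, with probability at least $p$,
\[
\kappa_{P_a}(A,x)\leq\Lambda:=C\sqrt{\ln(n/k)}\,\Big(\frac nk\Big)^{k/(m-k)}
\]
for all $a\geq\sqrt k\,\Lambda/\xi$.
\end{theorem}

\begin{proof}
The differences $w-x$ with $\|w\|_0\leq k$ lie in a union of at most $(en/k)^k$ subspaces of dimension $k+1$. On each of them, $G$ acts as an $m\times(k+1)$ standard Gaussian matrix. By \cite[Prop.~A.3]{hmt}, the least singular value of such a matrix is at most $\theta(m-k)/(e\sqrt m)$ with probability at most $\theta^{m-k}$. For
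\[
\theta=\tfrac12(1-p)(en/k)^{-k/(m-k)},
\]
the sum of these probabilities is at most $(1-p)/2$.

By Gaussian concentration and $\ln n\leq L+m$, we also have $\max_i\|G_i\|_2\leq C\sqrt{mL}$ outside an event of probability $(1-p)/2$. Since $m-k\geq m/2$, with probability at least $p$ the hypothesis of Lemma \ref{equiv} holds with $\sigma=3/\Lambda$, provided that $C$ is large enough.
\end{proof}

By Fubini's theorem, some fixed normalized matrix satisfies this bound for a fraction at least $p$ of the permutations of $x^0$. Let $\kappa^{\mathrm{fr}}$ be defined in the same way as $\kappa^*$, but with $P$ ranging over the penalties $P_a$. Then $\kappa^{\mathrm{fr}}\leq\Lambda$, and we obtain the following comparison.

\begin{corollary}
Fix $0<p<1$.
\begin{itemize}
\item[(1)] If $m\geq2k$ are fixed and $n\to\infty$, then $\kappa^*\geq(\kappa^{\mathrm{fr}})^2n^{-o(1)}$.
\item[(2)] Let $k\to\infty$, $n/k\to\infty$, $m/k\to K\in(2,\infty)$ and $0<\beta<1$. For $\kappa^*\leq(n/k)^{\beta+o(1)}$, the condition $K\geq2/\beta$ is necessary and $K\geq2/\beta+2$ is sufficient. For $\kappa^{\mathrm{fr}}\leq(n/k)^{\beta+o(1)}$, the condition $K\geq1/\beta+1$ is sufficient.
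\end{itemize}
\end{corollary}

\begin{proof}
Part (1) follows from Theorems \ref{stair} and \ref{frac}, since $2/D\geq2k/(m-k)$. Part (2) follows from Theorems \ref{allkup} and \ref{frac}.
\end{proof}

\section{Conclusion}\label{s5}

For random supports and fixed $m\geq2k$, the best condition number of a symmetric convex model grows with exponent $2/(\lfloor m/k\rfloor-1)$, and linear programming attains this exponent. The fraction function has at most half this exponent already for a Gaussian matrix. It keeps a strict advantage when $k$ and $n/k$ grow and $m/k\to K\in(2,\infty)$. In these regimes, no choice of matrix or of symmetric convex penalty closes the gap.

These results concern the condition number (\ref{kappa}) of the models. They give no lower bound for the error of a particular minimizer, and no efficient algorithm for $(FP_a^{\geq})$. It remains open whether the staircase lower bound holds for growing $k$, where we have proved only the exponent $2k/m$. The exact exponent for $p=1$ is also open, although all our lower bounds apply to that case.

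\end{document}
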